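# Variable Selection for Functional Regression with Predictors Measured on a Noisy Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional predictors are usually recorded with noise at $N$ grid points, smoothed, and then tested as if they were exact. An irrelevant predictor can then appear significant, because it carries information that was lost from a relevant one. For Gaussian errors and measurement noise, we solve this problem by one joint shrinkage of the smoothed design.

For arbitrary curves in the span of $d$ smoothing functions, and a bounded signal-to-noise ratio, the resulting $F$ tests control the false discovery rate up to $O(\sqrt{d/N})$ for every sample size $n\ge d+2$. For Gaussian curves in that span and a known noise level, every selection problem with bounded coefficients has a single rule that nearly matches, at every covariance, an oracle that knows the covariance and has a fixed fraction of the sample. For a fixed number of periodic, infinite-dimensional Gaussian predictors, with polynomially decaying spectra and no near-collinearity, we find the minimax detection rate for every relative growth of $n$ and $N$. This rate depends on the smoothness of the coefficients of the *other* predictors, and it determines how dense the grid must be.

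**Keywords:** errors in variables, false discovery rate, functional data, minimax testing, presmoothing

## 1. Introduction

Deciding which of several curves affect a response is a basic task in functional regression. The curves themselves are never seen. One records noisy values on a grid, fits a basis expansion to each curve, and analyzes the fitted functions.

Collazos, Dias and Zambom (2015) select functional predictors by dropping each one in turn, computing a likelihood ratio test, and correcting the p-values for multiplicity. Their simulations start from noisy grid values, whereas their consistency theorem treats the fitted curves as exact. Exact curves are also assumed in the minimax tests of Hilgert, Mas and Verzelen (2013) and the selection theory of Guo, Li and Hsing (2023). The guarantees of Lundborg, Shah and Peters (2022) concern conditional independence given the covariates as observed.

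Noisy grids have been studied for estimation and prediction by Cardot, Crambes, Kneip and Sarda (2007), Crambes, Kneip and Sarda (2009), Hörmann and Jammoul (2021) and Zhou, Yao and Zhang (2023). Kong, Staicu and Maity (2016) test a functional covariate that is itself noisy. For principal components, presmoothing is harmless under standard conditions once $N$ is somewhat larger than $n^{1/4}$ (Hall, Müller and Wang, 2006).

Selection is more delicate, because noise in the predictors that stay in the model changes the null distribution. This is familiar for scalar covariates (Brunner and Austin, 2009). For functional covariates the usual correction is ill posed, since most components of a curve are weaker than the noise. We know of no earlier determination of the grid needed for a valid test of one curve given others.

This paper has three main results.

1. Theorem 3.2 bounds the error rates of the drop-one procedure after a joint shrinkage of the design. The curves are arbitrary. When they lie in the span of the basis, the bound does not depend on $n$.
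2. Theorem 3.4 concerns Gaussian curves and a known noise level. Up to the approximation error of the basis, ignorance of the covariance costs at most a constant factor in sample size, in every selection problem with bounded coefficients. The factor depends only on the accuracy required and on a signal-to-noise ratio. No condition is placed on eigenvalue decay, eigenvalue gaps or correlations, and the dimension may exceed $n$.
3. Theorem 3.5 gives the minimax detection rate for a standard class of infinite-dimensional Gaussian predictors, with unknown covariance and unknown noise levels.

In the same class, Proposition 4.1 shows that the uncorrected test with a bounded number of degrees of freedom has size tending to one whenever $N=o(\sqrt n)$, however smooth the problem is.

Several ingredients are classical. Up to a constant, the shrinkage is that of Efron and Morris (1972). Least squares on the shrunken design is a moment-corrected estimator (Fuller, 1987) and a form of regression calibration (Carroll et al., 2006). We compare designs by orthogonal transformations in the spirit of Hansen and Torgersen (1974) and Meister (2011). One lower bound uses the random signs of Ingster and Suslina (2003).

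Section 2 sets out the model and Section 3 contains the methods and main results. Section 4 treats the uncorrected test, and Section 5 evaluates the required grids in examples. All proofs are in the Appendix.

## 2. The functional regression model with noisy predictors

For $i=1,\dots,n$, let
$$y_i=\sum_{m=1}^M\int x_{im}(t)\beta_m(t)\,dt+\varepsilon_i,\qquad \varepsilon_i\sim N(0,\sigma^2).$$
Each curve $x_{im}$ is recorded on a grid of $N$ points, common to all $i$, with additive $N(0,\tau^2)$ noise, where $\tau>0$. All errors and noise variables are independent of each other and of the curves. We omit the intercept, which orthonormal contrasts remove at the cost of one observation. The relevant set is $I_0=\{m:\beta_m\ne0\}$.

For predictor $m$, choose $p_m\le N$ basis functions $\phi_{mj}$, such as B-splines, and orthonormalize them for the uniform distribution on the grid. Put
$$d=\sum_m p_m,\qquad \lambda=\tau^2/N,\qquad \theta_{mj}=\int\phi_{mj}\beta_m .$$
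Let $W$ and $Z$ be the $n\times d$ matrices of least squares coefficients of the noisy and the noise-free grid values. Then
$$W=Z+\sqrt\lambda\,U,\qquad y=Z\theta+e+\varepsilon. \tag{1}$$
Here $U$ has independent standard normal entries, and $e$ is the error made by replacing each curve by its noise-free fit. If the curves lie in the span of the basis, as in Collazos et al. (2015), then $e=0$.

Whatever the grid and the basis, $\lambda d\le M\tau^2$. Refining the grid adds coordinates exactly as fast as it reduces the noise in each one.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $A^+$ for the pseudoinverse of $A$.

## 3. Methodology

### 3.1. Testing procedure

In this subsection the curves are fixed and arbitrary, and $d\le n-2$. Let $\hat\lambda$ be $\lambda$, or an estimate computed from the curve measurements. Define
$$\hat Z=W\{I-(n-d)\hat\lambda\,(W^TW)^{-1}\}. \tag{2}$$
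Unlike presmoothing, this operation mixes the different predictors. Let $P$ be the projection onto the column space of $W$.

**Lemma 3.1.** *If $\hat\lambda=\lambda$, then for every $Z$ and $\theta$,*
$$E\|PZ\theta-\hat Z\theta\|^2\le(d+2)\,\lambda\|\theta\|^2 .$$

The left side is a sum over all $n$ observations, yet the bound involves neither $n$ nor $Z$.

To test $H_0^r:\beta_r=0$, let $RSS=\|(I-P)y\|^2$. Let $RSS_0^r$ be the residual sum of squares from regressing $y$ on $\hat Z_{-r}$, the matrix $\hat Z$ without its $r$-th block. Put
$$F_r=\frac{(RSS_0^r-RSS)/\nu_r}{RSS/(n-d)},\qquad \nu_r=d-\operatorname{rank}\hat Z_{-r}. \tag{3}$$
Thus $\nu_r=p_r$ when $\hat Z$ has full rank. The p-value $\pi_r$ is computed from the $F_{\nu_r,n-d}$ distribution. The choice $\hat\lambda=0$ gives an increasing function of the statistic of Collazos et al. (2015).

**Theorem 3.2.** *Apply the Bonferroni or the Benjamini–Yekutieli procedure at level $\alpha$ to $\pi_1,\dots,\pi_M$. The familywise error rate of the first, and the false discovery rate of the second, are at most*
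$$\alpha+\frac{1}{2\sigma}\Big[\|e\|+\sqrt\lambda\,\|\theta\|\Big\{\sqrt{d+2}+\sqrt{2n\,E(\hat\lambda/\lambda-1)^2}\Big\}\Big].$$

Suppose that the curves lie in the span of the basis and $d<MN$. The pooled smoothing residuals give $\hat\lambda\sim\lambda\chi^2_\nu/\nu$ with $\nu=n(MN-d)\ge n$. The excess over $\alpha$ is then at most
$$\frac{\tau\|\theta\|}{2\sigma}\cdot\frac{\sqrt{d+2}+2}{\sqrt N}.$$
So the grid must be large compared with the basis, but it need not grow with the sample size.

### 3.2. Variable selection with unknown covariance

Now let the vectors of curves be independent copies of a centered Gaussian process, and let $\lambda$ be known. The dimension $d$ is unrestricted. Write $C$ for the covariance of a row of $Z$, and put
$$\Sigma=C+\lambda I,\qquad J=C\Sigma^{-1}C,\qquad Z^*=E(Z\mid W)=W\Sigma^{-1}C .$$
Let $\tilde Z$ be (2) with $\hat\lambda=\lambda$ if $d\le n/4$, and let $\tilde Z=W$ otherwise.

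**Lemma 3.3.**

*(a) The rows of $Z^*$ are independent $N(0,J)$, and $0\preceq C-J\preceq\lambda I$. Given $W$, the vector $y$ is normal with mean $Z^*\theta+E(e\mid W)$ and covariance $\sigma_*^2I$, for a constant $\sigma_*\ge\sigma$. If $e=0$, then $\sigma_*^2=\sigma^2+\theta^T(C-J)\theta$.*

*(b) There is an event $\mathcal E$, determined by $W$ and of probability at least $1-e^{-n/32}$, such that $E\,\|\tilde Z-Z^*\|1_{\mathcal E}\le c\sqrt{\lambda d}$ for an absolute constant $c$.*

A *selection problem* consists of a set $\Theta\subset\{\|\theta\|\le R\}$, a finite set of decisions, and a loss $\ell(\cdot,\theta)$ with values in $[0,1]$. The error level $\sigma\ge\sigma_0>0$ is unknown, and rules may be randomized. The set $\Theta$ may express any constraints of smoothness, sparsity or minimal signal. The loss may be the indicator of a wrong model, a testing error, or a proportion of mistakes.

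Let $\mathcal R_n(J)$ be the minimax risk, over $\theta\in\Theta$ and $\sigma\ge\sigma_0$, in the Gaussian linear model with $n$ *exactly observed* design rows drawn from a known $N(0,J)$ distribution.

**Theorem 3.4.** *Fix a selection problem.*

*(a) If $e=0$, the minimax risk among rules based on $(W,y)$ that know $C$ equals $\mathcal R_n(J)$.*

*(b) Let $1\le n'\le n/64$. There is a rule based on $(\tilde Z,y)$, not depending on $C$, whose risk for every $C$, every $\theta\in\Theta$ and every $\sigma\ge\sigma_0$ is at most*
$$\mathcal R_{n'}(J)+\frac{c}{\sigma_0}\Big\{R\sqrt{\frac{n'\operatorname{tr}\Sigma}{n}}+\sqrt{n'Ee_1^2}\Big\}+4e^{-n/32},$$
*where $c$ is an absolute constant.*

By Bessel's inequality, $\operatorname{tr}\Sigma\le\sum_m\{\sup_t\operatorname{Var}x_{1m}(t)+\tau^2\}$ for every grid and basis.

Suppose that $e=0$ and that an oracle who knows $C$ attains risk $\delta$ with $n'$ observations. Then the rule in (b) attains risk $\delta+\epsilon$ with $An'$ observations, where $A$ depends only on $\epsilon$ and $R^2\operatorname{tr}\Sigma/\sigma_0^2$. This holds even when $C$ is singular or has far more entries than there are observations. In this sense the only effect of the noise is to replace $C$ by $J$.

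The map $C\mapsto J$ does not preserve the order of matrices. Moderate correlations between predictors can therefore change detection rates, as we show next.

### 3.3. Optimal test based variable selection

Take $N$ odd and the grid $\{1/N,2/N,\dots,1\}$ in $[0,1]$. Use the basis $\phi_1=1$, $\phi_{2f}=\sqrt2\cos 2\pi ft$, $\phi_{2f+1}=\sqrt2\sin2\pi ft$. Dropping the index $i$, write $x_m=\sum_{j\ge1}j^{-a}\xi_{mj}\phi_j$ and $\beta_m=\sum_{j\ge1}\beta_{mj}\phi_j$.

Fix $M\ge2$, $a>1/2$, $\kappa\ge2$ and $s_1,\dots,s_M>0$. Let $\mathcal M$ be the class of models that satisfy the following conditions.

**(C1)** The scores $\xi_{mj}$ are centered and jointly Gaussian, with joint covariance between $\kappa^{-1}I$ and $\kappa I$.

**(C2)** $\sum_jj^{2s_m}\beta_{mj}^2\le1$ for every $m$.

**(C3)** $\sigma,\tau\in[\kappa^{-1},\kappa]$.

The effect of predictor $r$ is $S_r=(\sum_jj^{-2a}\beta_{rj}^2)^{1/2}$. It is within a factor $\sqrt\kappa$ of the standard deviation of $\int x_r\beta_r$. Put $b_m=a+s_m$, $b_*=\min_mb_m$, and
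$$\rho_r=\max\Big\{n^{-\frac1{2+1/(2b_r)}},\ \ (nN)^{-\frac1{2+1/(2b_r)+2a/b_*}},\ \ N^{-a}\Big\}. \tag{4}$$

The selection procedure is as follows.

1. Set aside half of the sample. On that half, let $\hat\lambda$ be the mean square of the $N$-th empirical Fourier coefficient of the first noisy predictor. Use the other half for the remaining steps. We again call its size $n$, which changes only constants.
2. For predictor $r$, let $K=\lceil\rho_r^{-1/b_*}\rceil$ and $k=\lceil\rho_r^{-1/b_r}\rceil$. Form $\hat Z$ with $p_1=\dots=p_M=K$.
3. Let $D$ be diagonal with entry $j^{-2a}$ in position $(m,j)$. Let $L$ consist of rows $(r,1),\dots,(r,k)$ of $D^{1/2}\hat Z^+$, and put
$$T_r=\|Ly\|^2-\|L\|_F^2\,RSS/(n-d).$$
4. For a constant $A$, select $\hat I=\{r:T_r>A^2\rho_r^2\}$.

**Theorem 3.5.** *Let $n\to\infty$ and $N\to\infty$, at any relative speed. For each $\delta\in(0,1/2)$ there are constants $A,c>0$, depending only on $\delta,M,a,\kappa$ and the $s_m$, such that the following statements eventually hold.*

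*(a) In every model of $\mathcal M$,*
$$\Pr\big(\{r:S_r>2A\rho_r\}\subset\hat I\subset I_0\big)\ge1-\delta .$$

*(b) Every test of $H_0^r$ based on the raw data, with size at most $\delta$ over $\mathcal M$, has power at most $2\delta$ at some model of $\mathcal M$ with $S_r\ge c\rho_r$.*

Every selection rule yields a test of $H_0^r$. Hence $\rho_r$ is the minimax rate both for testing and for selection.

The first term of (4) is the classical rate for exact curves, and it does not involve the other predictors. The second is due to noise. Its exponent combines the smoothness of the tested coefficient with that of the roughest coefficient in the model. The third arises because predictor $r$ may be correlated with the behavior of another curve between grid points, and no smoothness of the coefficients reduces it. Cai and Yuan (2011) found a related discretization term in mean estimation.

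By (4), the rate for exact curves is attained if and only if $N$ is at least of the order of
$$N_*=n^{\frac{2b_r}{4b_r+1}\max\{1/a,\ 2a/b_*\}} . \tag{5}$$

## 4. Comparison with presmoothing

We stay in the setting of Section 3.3 and consider the uncorrected test, which is (3) with $\hat\lambda=0$. Its nominal level $\alpha\in(0,1)$ is fixed. The basis sizes $1\le p_m\le N$ are arbitrary deterministic sequences with $d\le n/2$. Put
$$b_0=\min_{m\ne r}b_m,\qquad \zeta=N^{-\min\{a,\ 1,\ b_0/(2a)\}} .$$

**Proposition 4.1.** *Let $n,N\to\infty$.*

*(a) If $n\zeta^2\to0$ and $np_m^{-2b_m}\to0$ for all $m\ne r$, the size of the uncorrected test over $\mathcal M$ tends to $\alpha$.*

*(b) If $n\zeta^2/\sqrt{p_r}\to\infty$, its size tends to one.*

*(c) For a constant $c>0$, there is a model in $\mathcal M$ with $S_r\ge c\zeta$ in which the statistic has exactly the central $F$ distribution.*

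For bounded $p_r$, parts (a) and (b) place the boundary of validity at $n\zeta^2\asymp1$. Since $\zeta\ge1/N$, the test fails whenever $N=o(\sqrt n)$. By (c), no choice of critical value or basis sizes lets it detect all effects of size at least $c\zeta$.

## 5. Example: required grids

The table evaluates (4), (5) and Proposition 4.1 when all other coefficients have smoothness $s_0$. The fourth and fifth columns give the grid needed to attain the rate for exact curves. The last two give the smallest detectable effect when $n$ is very large compared with $N$. Entries for the uncorrected test are lower bounds.

| $a$ | $s_r$ | $s_0$ | Grid, optimal | Grid, uncorrected | Effect, optimal | Effect, uncorrected |
|---|---|---|---|---|---|---|
| 1 | 2 | 2 | $n^{6/13}$ | $n^{6/13}$ | $N^{-1}$ | $N^{-1}$ |
| 2 | 6 | 6 | $n^{8/33}$ | $n^{16/33}$ | $N^{-2}$ | $N^{-1}$ |
| 2 | 6 | 1 | $n^{64/99}$ | $n^{64/99}$ | $N^{-2}$ | $N^{-3/4}$ |

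In the second row, the uncorrected test needs at least the square of the optimal number of grid points. The third row has the same tested coefficient, but rougher coefficients elsewhere raise the necessary grid from about $n^{0.24}$ to about $n^{0.65}$.

The results have some limits. The rule in Theorem 3.4 is defined by a minimax problem, and we do not claim that it can be computed efficiently. The procedures in Theorems 3.2 and 3.5 are explicit, but the latter uses the constants that define $\mathcal M$ and keeps $M$ fixed. We report no simulations.

## Appendix

We use four standard facts. In (G1) and (G2), $G$ is an $n\times k$ standard Gaussian matrix.

**(G1)** For $t\ge0$, the event $\|G\|>\sqrt n+\sqrt k+t$ has probability at most $e^{-t^2/2}$. If $k\le n$, so does the event $s_{\min}(G)<\sqrt n-\sqrt k-t$ (Davidson and Szarek, 2001, Theorem II.13).

**(G2)** For a fixed matrix $S$, $E\|GS\|\le\sqrt n\|S\|+\|S\|_F$ (Halko, Martinsson and Tropp, 2011, Proposition 10.1).

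**(G3)** The total variation distance between $N(\mu,\sigma^2I)$ and $N(\mu',\sigma^2I)$ is at most $\|\mu-\mu'\|/(2\sigma)$.

**(G4)** Let $g$ be a standard Gaussian vector. If a vector field $f$ and its weak derivative $\nabla f$ are square integrable at $g$, then
$$E\{g^Tf(g)-\operatorname{div}f(g)\}^2=E\|f(g)\|^2+E\operatorname{tr}\{(\nabla f(g))^2\}$$
(Nualart, 2006, Proposition 1.3.1).

### Proof of Lemma 3.1

By scaling and a rotation of $\mathbb R^d$, we may assume that $\lambda=1$ and that $\theta$ is the first coordinate vector. Let $w$ and $u$ be the first columns of $W$ and $U$. Let $P_2$ project onto the other columns of $W$, which are independent of $u$, and put $h=(I-P_2)w$.

Almost surely $W$ has full rank, so
$$P=P_2+\frac{hh^T}{\|h\|^2},\qquad W(W^TW)^{-1}\theta=\frac h{\|h\|^2}.$$
Since $PZ\theta=w-Pu$ and $\hat Z\theta=w-(n-d)h/\|h\|^2$, we get
$$\|PZ\theta-\hat Z\theta\|^2=\|P_2u\|^2+\Big\{\frac{h^Tu-(n-d)}{\|h\|}\Big\}^2. \tag{6}$$
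The first term has mean $d-1$.

Condition on $P_2$. Then $g=(I-P_2)u$ is standard Gaussian in a space of dimension $\nu=n-d+1\ge3$, and $h=\mu+g$ for a fixed $\mu$ in that space. A noncentral chi-square variable is stochastically larger than a central one, so
$$E\|h\|^{-2}\le1/(\nu-2). \tag{7}$$
The field $f(g)=h/\|h\|$ satisfies
$$\operatorname{div}f=\frac{\nu-1}{\|h\|},\qquad \operatorname{tr}\{(\nabla f)^2\}=\|\nabla f\|_F^2=\frac{\nu-1}{\|h\|^2}.$$
The expression in braces in (6) is therefore $g^Tf-\operatorname{div}f$. By (G4) and (7), its second moment is at most $1+(\nu-1)/(\nu-2)\le3$. $\square$

### Proof of Theorem 3.2

Condition on all curve measurements, so that $y\sim N(Z\theta+e,\sigma^2I)$. Let $y^\circ$ have the same covariance and mean $\hat Z\theta+(I-P)(Z\theta+e)$.

If $\beta_r=0$, then $\hat Z\theta$ lies in the column space of $\hat Z_{-r}$, which is contained in that of $W$. For $y^\circ$, the variable $(RSS_0^r-RSS)/\sigma^2$ is thus central $\chi^2_{\nu_r}$, and $RSS/\sigma^2$ is an independent noncentral $\chi^2_{n-d}$. Hence $\Pr(\pi_r\le t)\le t$ for all $t$.

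For $y^\circ$, both error rates are therefore at most $\alpha$. This follows from the union bound and from the validity of the Benjamini–Yekutieli (2001, Theorem 1.3) procedure under arbitrary dependence.

Both rates are expectations of functions with values in $[0,1]$. By (G3), returning to $y$ increases them by at most
$$\{\|e\|+E\|PZ\theta-\hat Z\theta\|\}/(2\sigma).$$
Lemma 3.1 handles the case $\hat\lambda=\lambda$. With $h$ as in its proof, replacing $\lambda$ by $\hat\lambda$ moves $\hat Z\theta$ by a vector of norm
$$\sqrt\lambda\,\|\theta\|\,|\hat\lambda/\lambda-1|\,(n-d)/\|h\|.$$
By (7), $(n-d)^2E\|h\|^{-2}\le2n$. The Cauchy–Schwarz inequality completes the proof. $\square$

### Proof of Lemma 3.3

Part (a) follows from Gaussian conditioning, row by row, and the identity $C-J=\lambda C\Sigma^{-1}$.

For (b), write $W=G\Sigma^{1/2}$ with $G$ standard Gaussian. Then
$$Z^*=GJ^{1/2}=W-\lambda G\Sigma^{-1/2},\qquad \|\lambda\Sigma^{-1/2}\|\le\sqrt\lambda. \tag{8}$$
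If $d>n/4$, let $\mathcal E$ be the sure event. By (G2), $E\|W-Z^*\|\le\sqrt\lambda(\sqrt n+\sqrt d)\le3\sqrt{\lambda d}$.

If $d\le n/4$, let $\mathcal E=\{s_{\min}(G)\ge\sqrt n/4\}$, which has the stated probability by (G1). We have
$$\tilde Z-Z^*=\{G-(n-d)G(G^TG)^{-1}\}\,\lambda\Sigma^{-1/2}.$$
The matrix in braces has singular values $|s-(n-d)/s|$, where $s$ runs over the singular values of $G$. On $\mathcal E$ these are at most
$$5|s-\sqrt{n-d}|\le5|s-\sqrt n|+5\sqrt d .$$
Integrating (G1) gives $E\max_s|s-\sqrt n|\le\sqrt d+\sqrt{2\pi}$, and (b) follows. $\square$

### Proof of Theorem 3.4

*Part (a).* A rule that knows $C$ can compute $Z^*$. By Lemma 3.3(a), $(Z^*,y)$ follows the exactly observed model with $\sigma_*\ge\sigma_0$. So the minimax risk is at most $\mathcal R_n(J)$.

Conversely, start from exactly observed data $(Z^*,y)$ with error level $\sigma$. Draw $W$ from its conditional law given $Z^*$, and add independent $N(0,\lambda R^2)$ noise to each response. The result follows model (1) with error variance $\sigma^2+\lambda R^2-\theta^T(C-J)\theta\ge\sigma_0^2$. This gives the reverse inequality.

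*Part (b), step 1: the rule.* Put $\gamma=\sqrt{n'/n}$. For an $n\times d$ matrix $B$, define
$$V(B)=\inf_\varphi\ \sup_{\theta\in\Theta,\ \sigma\ge\sigma_0,\ v\in\mathbb R^n}\Big[E\,\ell\{\varphi(B\theta+v+\sigma g),\theta\}-\frac{2\gamma\|v\|}{\sigma_0}\Big].$$
Here $g$ is standard Gaussian and $\varphi$ ranges over randomized rules. Clearly $0\le V\le1$.

For each $\varphi$, the supremum is Lipschitz in $B$ with constant $2\gamma R/\sigma_0$, because a change of $B$ can be absorbed in $v$. Hence $V$ is Lipschitz with the same constant. We can also choose rules $\varphi_B$ that attain $V(B)$ within $e^{-n}$ and are constant in $B$ on the cells of a countable Borel partition. Our rule is $\varphi_{\tilde Z}(y)$.

By Lemma 3.3(a) and the Lipschitz property, its conditional risk given $W$ is at most
$$V(Z^*)+e^{-n}+\frac{2\gamma}{\sigma_0}\big\{2R\|\tilde Z-Z^*\|+\|E(e\mid W)\|\big\}. \tag{9}$$
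It remains to bound $V(Z^*)$. Since $V$ is an infimum, we may do so with a rule that depends on $C$ and $W$.

*Step 2: splitting the design.* Let $k=\min\{d,\lfloor n/64\rfloor\}$. In an eigenbasis of $J$, separate the $k$ leading directions from the others. By (8),
$$Z^*\theta=G_1\vartheta+Z_2\theta.$$
Here $G_1$ is an $n\times k$ standard Gaussian matrix, and $\vartheta$ holds the leading $k$ coordinates of $J^{1/2}\theta$. The rows of $Z_2$ have a covariance $J_2$ with $\operatorname{tr}J_2\le\operatorname{tr}J$ and $\|J_2\|\le64\operatorname{tr}J/n$.

By (G2), $E\|Z_2\|\le9\sqrt{\operatorname{tr}J}$. By (G1), $s_{\min}(G_1)\ge\sqrt n/2$ except with probability at most $e^{-n/32}$. Fix $W$ for which this inequality holds.

*Step 3: simulating a smaller exact sample.* Draw a new design $Z'$ with $n'$ independent $N(0,J)$ rows, and split it in the same way as $Z'\theta=G_1'\vartheta+Z_2'\theta$. Put $H=G_1'G_1^+$.

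By (G1), the event $\mathcal E'=\{\|G_1'\|\le\sqrt n/2\}$ has probability at least $1-e^{-n/32}$. On it, $\|H\|\le1$. Independently draw an $n'\times n$ matrix $O$ whose rows form a uniformly random orthonormal system orthogonal to the columns of $G_1$. On $\mathcal E'$, put
$$\Pi=H+(I-HH^T)^{1/2}O .$$
Since $HO^T=0$ and $OG_1=0$, we have $\Pi\Pi^T=I$ and $\Pi G_1=G_1'$. Consequently
$$\Pi(Z^*\theta+v+\sigma g)=Z'\theta+\sigma\Pi g+\{\Pi(Z_2\theta+v)-Z_2'\theta\}, \tag{10}$$
and $\Pi g$ is standard Gaussian given the new draws.

For any fixed vector $h$,
$$E\|Hh\|^2=n'\|G_1^+h\|^2\le4\gamma^2\|h\|^2,\qquad E\|Oh\|^2\le\frac{n'\|h\|^2}{n-k}\le4\gamma^2\|h\|^2 .$$
Thus $E\|\Pi h\|1_{\mathcal E'}\le4\gamma\|h\|$. Also $E\|Z_2'\theta\|\le8\gamma R\sqrt{\operatorname{tr}J}$.

On $\mathcal E'$, apply a rule with maximal risk arbitrarily close to $\mathcal R_{n'}(J)$ to the design $Z'$ and the response (10). Otherwise decide arbitrarily. By (G3), the term in braces in (10) adds at most
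$$\{2\gamma\|v\|+2\gamma R\|Z_2\|+4\gamma R\sqrt{\operatorname{tr}J}\}/\sigma_0$$
to the risk. The first summand is cancelled by the penalty in the definition of $V$. Averaging over $W$ gives
$$EV(Z^*)\le\mathcal R_{n'}(J)+2e^{-n/32}+22\gamma R\sqrt{\operatorname{tr}J}/\sigma_0 .$$

*Step 4: conclusion.* Use (9) on the event $\mathcal E$ of Lemma 3.3(b), and bound the loss by one elsewhere. The result follows because $\operatorname{tr}J\le\operatorname{tr}\Sigma$, $\lambda d\le\operatorname{tr}\Sigma$ and $E\|E(e\mid W)\|\le(nEe_1^2)^{1/2}$. $\square$

### Proof of Theorem 3.5

All implied constants and $O_P$ terms are uniform over $\mathcal M$. We write $z$ and $w$ for generic rows of $Z$ and $W$.

*Aliasing.* The functions $\phi_1,\dots,\phi_N$ are orthonormal on the grid. For $l>N$, the function $\phi_l$ agrees on the grid with $c_l\phi_{j(l)}$, where $j(l)\le N$ and $|c_l|\le\sqrt2$. The two frequencies agree modulo $N$ up to sign. Therefore
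$$z_{mj}=j^{-a}\xi_{mj}+\sum_{l>N:\,j(l)=j}c_l\,l^{-a}\xi_{ml},\qquad \sum_{l>N:\,j(l)=j}l^{-2a}\lesssim N^{-2a}.$$
The error $e_1$ is the difference of two sums. One is the omitted part $\sum_m\sum_{j>p_m}j^{-a}\beta_{mj}\xi_{mj}$, and the other is the contribution of the indices $l>N$ to $z^T\theta$. By (C1) and (C2), for any basis sizes $p_m\le N$,
$$C\asymp D\ \text{ as quadratic forms},\qquad (Ee_1^2)^{1/2}\lesssim N^{-a}+\sum_{m\in I_0}p_m^{-b_m}. \tag{11}$$

Fix $r$. Write $\rho=\rho_r$ and $\omega^2=(1+\lambda K^{2a})/n$. We have $\rho\to0$, $\rho\ge\max(n^{-1/2},N^{-a})$ and $b_*>a>1/2$. Together with the first two terms of (4), this gives
$$k\le K=o(\min\{n,N\}),\qquad \rho K^a\to0,\qquad \sqrt k\,\omega^2\lesssim\rho^2. \tag{12}$$

*Part (a).* Put $\bar\theta=\theta+C^{-1}\operatorname{Cov}(z,e_1)$, with $z$ the first row of $Z$. Then $y_1-z^T\bar\theta$ is Gaussian and independent of $z$ and of the measurement noise. By (11) and (12),
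$$\|D^{1/2}(\bar\theta-\theta)\|\lesssim\rho,\qquad \|\bar\theta\|\lesssim1+\rho K^a\lesssim1. \tag{13}$$
By Lemma 3.3(a) and the sample split, given $(W,\hat\lambda)$ we have $y\sim N(Z^*\bar\theta,\sigma_*^2I)$ with $\sigma_*\asymp1$.

We work on the event $s_{\min}(G)\ge\sqrt n/4$, whose probability tends to one. There
$$s_{\min}(W)\gtrsim\sqrt{n(\lambda+K^{-2a})}=n\omega K^{-a}.$$
Replacing $\lambda$ by $\hat\lambda$ in (2) therefore changes the design by $O(|\hat\lambda-\lambda|K^a/\omega)$ in operator norm.

The coefficient that defines $\hat\lambda$ has variance $\lambda+O(N^{-2a})$. Hence
$$|\hat\lambda-\lambda|K^a=O_P\big(N^{-2a}K^a+\lambda K^a/\sqrt n\big)=O_P(N^{-a}+\omega)=O_P(\rho).$$
Since $\lambda d\lesssim1\lesssim\rho/\omega$, Lemma 3.3(b) now yields
$$\|\hat Z-Z^*\|=O_P(\rho/\omega). \tag{14}$$

Next, $J\succeq C/(1+\lambda\|C^{-1}\|)$. By (8) and (11), $\|Z^*h\|\gtrsim\|D^{1/2}h\|/\omega$ for all $h$. By (12) and (14), uniformly in $h$,
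$$\|(\hat Z-Z^*)h\|\le O_P(\rho K^a)\,\|D^{1/2}h\|/\omega=o_P(1)\,\|D^{1/2}h\|/\omega .$$
With probability tending to one, $\hat Z$ thus has full rank and $\|L\|\le\|D^{1/2}\hat Z^+\|\lesssim\omega$.

Let $\mu=LZ^*\bar\theta$. It equals the vector of coordinates $(r,1),\dots,(r,k)$ of $D^{1/2}\bar\theta$, minus $L(\hat Z-Z^*)\bar\theta$. The frequencies above $k$ contribute at most $k^{-b_r}\le\rho$ to $S_r$. So (13) and (14) give $\|\mu\|=S_r+O_P(\rho)$.

The vector $Z^*\bar\theta$ lies in the column space of $W$, so $RSS\sim\sigma_*^2\chi^2_{n-d}$. Conditionally, $T_r$ has mean $\|\mu\|^2$ and variance at most a constant times
$$k\omega^4+\omega^2\|\mu\|^2+k^2\omega^4/n\lesssim\rho^4+\rho^2\|\mu\|^2 .$$
Chebyshev's inequality gives $\max(T_r,0)^{1/2}=\|\mu\|+O_P(\rho)=S_r+O_P(\rho)$. A union bound over the $M$ predictors proves (a).

*Part (b), when the maximum in (4) is $N^{-a}$.* Take independent standard scores and $\sigma=\tau=1$. Fix $m\ne r$ and put $h=N^{-a}/\{4(1+2^a)\}$. Consider two models in which $\beta_m=\phi_1$ and all coefficients not mentioned are zero.

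- In the first model, $\beta_r=h\phi_1$.
- In the second, $\beta_r=0$, and $x_m(t)$ is replaced by $x_m(t)+h\,\xi_{r1}(1-\cos2\pi Nt)$.

The added function vanishes on the grid and has integral $h\xi_{r1}$. The two models therefore produce identical data. The modification adds to the scores a linear function of them with norm at most $1/4$, so (C1) still holds. In the first model $S_r=h$, which proves the claim.

*Part (b), when the maximum is one of the first two terms.* In this case $\rho^2\lesssim\sqrt k\,\omega^2$. Take $\tau=1$. Let $\eta_1,\dots,\eta_k$ be independent standard normal variables. All scores not specified below are standard normal and independent of each other and of the $\eta_j$.

- If $b_r=b_*$, put $\xi_{r,K+j}=\eta_j$ for $j\le k$.
- Otherwise, choose $m\neq r$ with $b_m=b_*$, and put $\xi_{m,K+j}=(\xi_{rj}+\sqrt3\,\eta_j)/2$ for $j\le k$.

Condition (C1) holds in both cases. For signs $\epsilon\in\{-1,1\}^k$, take the regression function
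$$h\sum_{j\le k}\epsilon_j\eta_j,\qquad h=c_0\rho/\sqrt k .$$
In the second case $\eta_j=(2\xi_{m,K+j}-\xi_{rj})/\sqrt3$. So in both cases this function is linear in the curves, and $S_r\ge c_0\rho/\sqrt3$. Condition (C2) holds for small $c_0$, because $\rho k^{b_r}$ and $\rho(2K)^{b_*}$ are bounded.

Since $K+k\le N$ eventually, each $\eta_j$ enters exactly one empirical Fourier coefficient. It does so through a sum $t_j\eta_j+\sqrt\lambda\,u_j$, with $t_j\le K^{-a}$ and $u_j$ standard normal. For each observation, reveal these sums and all the independent scores and measurement noise variables other than the $\eta_j$ and $u_j$. This determines the curve measurements, so it can only help the statistician.

The conditional means of the $\eta_j$ form an $n\times k$ matrix $Q$ of independent centered Gaussian entries. In column $j$ their variance is
$$v_j\le\min(1,K^{-2a}/\lambda)\le2/(n\omega^2).$$
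Choose $\sigma^2=1-h^2\sum_j(1-v_j)$, which satisfies (C3) for small $c_0$. Conditionally, $y\sim N(hQ\epsilon,I)$. Under the null model with the same curves, $\beta=0$ and $\sigma=1$, we have $y\sim N(0,I)$.

By (G1), $\|Q\|^2\le18/\omega^2$ except with probability at most $e^{-n/2}$. On that event, $B=h^2Q^TQ$ satisfies
$$\|B\|_F\le18c_0^2\rho^2/(\sqrt k\,\omega^2)\lesssim c_0^2 .$$
Let $\epsilon,\epsilon'$ be independent uniform sign vectors. The conditional chi-square divergence of the mixture from the null is
$$E\exp(\epsilon^TB\epsilon')-1\le\det(I-B^2)^{-1/2}-1\lesssim c_0^4 .$$
The first inequality replaces each sign vector in turn by a Gaussian vector, using $\cosh t\le e^{t^2/2}$.

For small $c_0$ and large $n$, the total variation distance between the mixture and the null is at most $\delta$. The power is then at most $2\delta$ for some $\epsilon$. $\square$

### Proof of Proposition 4.1

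*Part (a).* Under $H_0^r$, the test would be exact if the conditional mean of $y$ were $W\theta$. By Lemma 3.3(a), that mean is $Z^*\theta+E(e\mid W)$. Put $s_0=b_0-a$. By (8) and (11),
$$E\|(W-Z^*)\theta\|^2=n\lambda^2\theta^T\Sigma^{-1}\theta\lesssim n\sup_{j\ge1}\frac{\lambda^2j^{-2s_0}}{j^{-2a}+\lambda}\lesssim n\max(\lambda^2,\lambda^{b_0/a})\lesssim n\zeta^2 .$$
The supremum is bounded by treating $\lambda j^{2a}\le1$ and $\lambda j^{2a}>1$ separately. Also $E\|e\|^2\to0$ by (11). Now apply (G3).

*Parts (b) and (c).* In the models below, $\sigma=\tau=1$ and the coordinates $w_{r2},\dots,w_{rp_r}$ are independent of the response and of the remaining coordinates. Put $\Gamma=\operatorname{Cov}(y,w_{r1}\mid w_{-r})$ for a single observation.

Given $W$, the statistic has a noncentral $F_{p_r,n-d}$ distribution. Its noncentrality $\Lambda$ is distributed as
$$\frac{\Gamma^2}{\operatorname{Var}(w_{r1}\mid w_{-r})\operatorname{Var}(y\mid w)}\ \chi^2_{n-d+p_r},$$
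and both variances are bounded. Moreover,
$$p_rF_r=\{p_r+\Lambda+O_P(\sqrt{p_r+\Lambda})\}\{1+O_P(n^{-1/2})\},$$
while the critical value of $p_rF_r$ is $p_r+O(\sqrt{p_r})$.

It therefore suffices to find a null model with $\Gamma\gtrsim\zeta$, and a model with $\Gamma=0$ and $S_r\gtrsim\zeta$.

Suppose first that $\zeta=N^{-a}$. Use the modified curves from the first case in the proof of Theorem 3.5(b). With $\beta_r=0$ we have $\Gamma=h\asymp\zeta$. With $\beta_r=-h\phi_1$ we have $\Gamma=0$ and $S_r=h$.

Otherwise, choose $m\ne r$ with $b_m=b_0$, and an index $j\le N$. Let $\xi_{r1}$ and $\xi_{mj}$ be standard normal with correlation $1/2$, and let all other scores be independent standard normal. Take $\beta_m=j^{-s_m}\phi_j$ and $\beta_r=-h\phi_1$, with all other coefficients zero.

Put $\varrho=j^{-2a}/\operatorname{Var}(w_{mj})$ if $j\le p_m$, and $\varrho=0$ if $j>p_m$. Gaussian conditioning gives
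$$\Gamma=\tfrac12j^{-b_0}(1-\varrho)-h\,(1-\varrho/4),\qquad 1-\varrho\ge\frac{\lambda j^{2a}}{1+\lambda j^{2a}} .$$
The first term of $\Gamma$ is at least of order $N^{-1}$ for $j=1$, and at least of order $N^{-b_0/(2a)}$ for $j=\lceil N^{1/(2a)}\rceil$. One of these choices makes it at least of order $\zeta$.

Taking $h=0$ gives the null model. Solving $\Gamma=0$ gives $\zeta\lesssim h\le1/2$, which is the required alternative. $\square$

## References

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29, 1165–1188.

Brunner, J. and Austin, P. C. (2009). Inflation of Type I error rate in multiple regression when independent variables are measured with error. *Canad. J. Statist.* 37, 33–46.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.* 39, 2330–2355.

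Cardot, H., Crambes, C., Kneip, A. and Sarda, P. (2007). Smoothing splines estimators in functional linear regression with errors-in-variables. *Comput. Statist. Data Anal.* 51, 4832–4848.

Carroll, R. J., Ruppert, D., Stefanski, L. A. and Crainiceanu, C. M. (2006). *Measurement Error in Nonlinear Models*, 2nd ed. Chapman and Hall.

Collazos, J. A. A., Dias, R. and Zambom, A. Z. (2015). Consistent variable selection for functional regression models. arXiv:1506.03426.

Crambes, C., Kneip, A. and Sarda, P. (2009). Smoothing splines estimators for functional linear regression. *Ann. Statist.* 37, 35–72.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland.

Efron, B. and Morris, C. (1972). Empirical Bayes on vector observations: an extension of Stein's method. *Biometrika* 59, 335–347.

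Fuller, W. A. (1987). *Measurement Error Models*. Wiley.

Guo, X., Li, Y. and Hsing, T. (2023). Variable selection and minimax prediction in high-dimensional functional linear model. arXiv:2310.14419.

Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Rev.* 53, 217–288.

Hall, P., Müller, H.-G. and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. *Ann. Statist.* 34, 1493–1517.

Hansen, O. H. and Torgersen, E. N. (1974). Comparison of linear normal experiments. *Ann. Statist.* 2, 367–373.

Hilgert, N., Mas, A. and Verzelen, N. (2013). Minimax adaptive tests for the functional linear model. *Ann. Statist.* 41, 838–869.

Hörmann, S. and Jammoul, F. (2021). Prediction in functional regression with discretely observed and noisy covariates. arXiv:2112.06486.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

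Kong, D., Staicu, A.-M. and Maity, A. (2016). Classical testing in functional linear models. *J. Nonparametr. Stat.* 28, 813–838.

Lundborg, A. R., Shah, R. D. and Peters, J. (2022). Conditional independence testing in Hilbert spaces with applications to functional data analysis. *J. R. Stat. Soc. B* 84, 1821–1850.

Meister, A. (2011). Asymptotic equivalence of functional linear regression and a white noise inverse problem. *Ann. Statist.* 39, 1471–1495.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.

Zhou, H., Yao, F. and Zhang, H. (2023). Functional linear regression for discretely observed data: from ideal to reality. *Biometrika* 110, 381–393.
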